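# The Memory Threshold for Quantum Speedups in Zero-Sum Games with Bounded Payoffs

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to a constant factor, the memory needed for a polynomial quantum speedup on $n\times n$ zero-sum games with payoffs in $[-1,1]$. For every $\gamma\in(0,1)$ there is $c>0$ such that, for $n^{-c}\le\varepsilon\le c$, an algorithm with coherent memory at most $c\,\varepsilon^{-2}\log^2 n$ needs $n^{1-\gamma}$ queries to find an $\varepsilon$-approximate Nash equilibrium or to estimate the value within $\varepsilon$. Coherent memory covers the qubits, QRAM and program of a quantum subroutine. Classical memory between subroutines is free. In contrast, known methods make $\widetilde O(\sqrt n/\varepsilon^4)$ queries with $O(\varepsilon^{-2}\log^2n)$ qubits.

It follows that $O(\log n)$ total regret over $T$ rounds, with fewer than $n^{1-\gamma}$ queries, requires coherent memory $\Omega(T^2)$ when $T$ lies between a large multiple of $\log n$ and a small power of $n$. For these games, the history stored by the algorithm of Gao, Ji, Li and Wang therefore has optimal size up to a logarithmic factor. The main tool is a sensitivity bound for small-memory quantum computations that is linear, rather than quadratic, in the number of queries.

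## 1. Introduction

Solving a matrix game is a basic task in optimization and learning, and quantum computers perform it quadratically faster in the number of actions. The algorithms in Table 1 obtain this speedup by consulting the history of play inside a quantum search. We ask how much of that memory is necessary.

**Zero-Sum Games.** Grigoriadis and Khachiyan [GK95] found an $\varepsilon$-approximate equilibrium of an $n\times n$ game with $\widetilde O(n/\varepsilon^2)$ classical queries. Their players repeatedly sample from Gibbs distributions determined by the opponent's past actions. Quantum sampling reduces the dependence on $n$ to $\sqrt n$ [LCW19, vAG19, BGJ+23].

**Online Learning.** Optimistic multiplicative weights has logarithmic total regret when both players use it [SALS15]. Gao, Ji, Li and Wang [GJLW23] gave a quantum version that costs $\widetilde O(T^{1.5}\sqrt n)$ in each of $T$ rounds. Each player draws $T$ samples per round, so up to $T^2$ actions per player are kept in quantum-readable memory (QRAM). The authors point to this succinct description as an aid to near-term use, and ask whether fast quantum game solvers can be realized soon.

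**Quantum Computing and Memory.** Quantum time-space lower bounds were long confined to problems with long outputs [KSW07, Aar21]. Hao, Huang and Liu [HHL26] broke this barrier with a nested collision problem. Building on it, Gao, Ji and Xie [GJX26] constructed a decision problem whose quantum advantage requires space. A tradeoff for collision finding itself followed [Col26]. Bounded QRAM has been studied for lattice sieving [CHK+24], and classical memory-query tradeoffs are known for convex optimization [MNS26]. We know of no earlier quantum memory lower bound for matrix games.

**Table 1.** Finding $\varepsilon$-approximate equilibria of $n\times n$ games.

| Approach | Type | Data used in one quantum run | Queries |
|---|---|---|---|
| [GK95] | Classical | None | $\widetilde O(n/\varepsilon^2)$ |
| [vAG19] | Quantum | $\widetilde O(\varepsilon^{-2})$ past actions | $\widetilde O(\sqrt n/\varepsilon^3)$ |
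| [BGJ+23], [GJLW23] | Quantum | $\widetilde O(\varepsilon^{-2})$ past actions | $\widetilde O(\sqrt n/\varepsilon^{2.5})$ |
| Proposition 1.2, after [LCW19] | Quantum | $O(\varepsilon^{-2}\log^2n)$ qubits | $\widetilde O(\sqrt n/\varepsilon^4)$ |
| **Theorem 1.1**, $n^{-c}\le\varepsilon\le c$ | Lower bound | $\le c\,\varepsilon^{-2}\log^2n$ qubits or bits | $\ge n^{1-\gamma}$ |

### 1.1. Main Result

We give a negative answer to the following question: *Can a quantum game solver keep a polynomial speedup with substantially less memory than its history of play occupies?*

**Theorem 1.1 (Memory lower bound).** *For every $\gamma\in(0,1)$ there is $c>0$ such that the following holds whenever $n^{-c}\le\varepsilon\le c$. Suppose an algorithm has coherent memory $S\le c\,\varepsilon^{-2}\log^2n$ and, for every $\mathbf A\in[-1,1]^{n\times n}$, outputs an $\varepsilon$-approximate Nash equilibrium with probability at least $2/3$. Then it makes at least $n^{1-\gamma}$ queries. The same holds for estimating the value of the game within $\varepsilon$.*

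The model, defined in Section 2.3, has two parts:

- A classical host has unlimited time and memory.
- The host calls quantum routines on $S$ qubits, QRAM included. Each routine is selected by a program of at most $S$ bits and returns a classical output of any length.

An ordinary $S$-qubit algorithm, with intermediate measurements and resets, is the case of a single call.

The memory bound is tight up to the constant. This follows by counting the space in the approach of [GK95, LCW19, vAG19], which we do in Appendix A.

**Proposition 1.2.** *For $1/n\le\varepsilon\le1$, both tasks can be solved with $O(\varepsilon^{-2}\log^2n)$ qubits and $\widetilde O(\sqrt n/\varepsilon^4)$ queries.*

Averaging the strategies played in $T$ rounds with total regret $R$ gives an $(R/T)$-approximate equilibrium. The host can do the averaging, so we obtain the following.

**Corollary 1.3 (Memory for low regret).** *Let $\gamma,c$ be as in Theorem 1.1 and $n^{-c}\le R/T\le c$. Suppose an algorithm plays both sides of every game in $[-1,1]^{n\times n}$ for $T$ rounds, has total regret at most $R$ with probability at least $2/3$, and makes fewer than $n^{1-\gamma}$ queries in total. Then its coherent memory exceeds $c\,(T\log n/R)^2$.*

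For $R=\Theta(\log n)$ this is $\Omega(T^2)$, while the history in [GJLW23] occupies $O(T^2\log n)$ bits.

**Normalization.** The regret theorem of [GJLW23] assumes $\|\mathbf A\|\le1$ in operator norm. Theorem 1.1 cannot hold under that assumption, because the uniform strategies are then a $2/\sqrt n$-approximate equilibrium. We use the entrywise normalization of the other works in Table 1. Proposition A.1 shows that the dynamics of [GJLW23] have logarithmic regret under this normalization too.

**Comparison with Other Lower Bounds.** Without a memory restriction, known query lower bounds include $\Omega(\sqrt n)$ [LCW19] and $\Omega(\sqrt{n\min\{n,1/\varepsilon\}})$ [Hei26]. No bound of that kind can exceed $\widetilde O(\sqrt n/\varepsilon^{2.5})$.

For $\varepsilon\to0$ with $\varepsilon=n^{-o(1)}$, Theorem 1.1 and the known bounds determine the query exponent on both sides of the threshold. With $C$ a large constant, finding an equilibrium takes

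$$
\begin{cases}
n^{1\pm o(1)}\text{ queries}, & C\log n\le S=o(\varepsilon^{-2}\log^2n),\\
n^{1/2\pm o(1)}\text{ queries}, & S\ge C\varepsilon^{-2}\log^2n.
\end{cases}
$$

### 1.2. Our Techniques

This overview suppresses factors $n^{o(1)}$.

**Planted Chains.** In a random sign matrix we plant a constant number of layers, alternately of columns and rows. Each layer has $k\approx\varepsilon^{-2}\log n$ lines, and entries between consecutive layers have bias $\Theta(\varepsilon)$. The first layer is flagged, and the value of the game depends on whether the last layer is present.

An algorithm that stores one layer, in $k\log n$ bits, finds the next by Grover search. With much less memory, it must keep rediscovering the earlier layers. A single link resembles Shamir's hide-and-seek problem [Sha14], and chain constructions are standard in optimization lower bounds [Nes04].

**Sensitivity of Small-Memory Routines.** In Grover search, $L$ queries move the state by $L/\sqrt n$ when a random item is marked. We show that planting one more line moves it by only $\sqrt{L/n}$, provided the neighboring layers are hard to find with $L$ queries. There are three steps.

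- If only $o(\varepsilon^{-2}\log n)$ neighbors are present, planting a line is comparable to resampling its entries uniformly. A moment inequality then gives the bound $\sqrt{L/n}$ for all initial states at once.
- To allow all the neighbors, we expand a trace moment by inclusion-exclusion over them. Terms involving many neighbors are negligible, even after paying the dimension $2^S$.
- Summing over segments of length $L$ shows that the next layer stays hard to find for nearly $\sqrt{nL}$ queries. Iteration gives the exponents $1/2,\,3/4,\,7/8,\dots$

We use the hybrid argument [BBBV97] and time segmentation [BC82, KSW07]. Tracking one input location across segments with quantum advice appears in [HHL26], and a related bound on the response of a block of queries appears in [Col26]. Handling advice by high moments is in the spirit of [CGLQ20, Liu23]. The expansion over neighbors and the iteration are what give the tight threshold here.

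## 2. Preliminaries

### 2.1. General Mathematical Notations

We write $\Delta_n$ for the probability simplex, $\|\cdot\|$ for the Euclidean or operator norm, and $\|\cdot\|_F$ for the Frobenius norm. A *contraction* is an operator, possibly rectangular, of norm at most $1$. A *line* of a matrix is a row or a column. Logarithms are natural, $\widetilde O$ hides powers of $\log(n/\varepsilon)$, and payoffs have $O(\log n)$ bits.

### 2.2. Game Theory and Online Learning

The row player minimizes $x^\intercal\mathbf Ay$. Put

$$
\operatorname{val}(\mathbf A)=\min_{x\in\Delta_n}\max_{y\in\Delta_n}x^\intercal\mathbf Ay,
\qquad
\operatorname{gap}(x,y)=\max_j(\mathbf A^\intercal x)_j-\min_i(\mathbf Ay)_i .
$$

An $\varepsilon$-approximate Nash equilibrium is a pair with gap at most $\varepsilon$. The *total regret* of $T$ rounds of play is the sum of the two players' regrets. It equals $T$ times the gap of the averaged strategies.

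### 2.3. Quantum Computing

A query is a unitary $\mathcal O_{\mathbf A}=\sum_{i,j}|i,j\rangle\langle i,j|\otimes O(A_{i,j})$, where $O(\cdot)$ is a unitary-valued function that may vary from query to query. This includes the standard oracle, its inverse and its controlled versions.

An *$S$-qubit routine of length $L$* acts on a register $\mathcal H$ of $S$ qubits. It alternates $L\ge1$ queries with arbitrary input-independent channels, which may append classical symbols to a write-only tape. Purifying each channel with a fresh environment gives an isometry

$$
V(\mathbf A)=M_L\mathcal O_{\mathbf A}M_{L-1}\cdots\mathcal O_{\mathbf A}M_0:\ \mathcal H\to\mathcal H\otimes\mathcal E .
$$

The tape is obtained by measuring $\mathcal E$, whose dimension is finite but unrestricted.

**Definition 2.1 (Coherent memory).** An algorithm with coherent memory $S$ consists of a randomized classical host and an input-independent library of at most $2^S$ routines on $S$ qubits. In each call, the host chooses a routine and a pure initial state, and then reads the tape. The quantum register is discarded after the call. The query cost is the worst-case sum of the lengths of the calls.

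A classical query is a call of length one. The bound on the library accounts for data hard-wired into a circuit. Some such charge is unavoidable: with free hard-wiring, the algorithm of Proposition 1.2 runs on $O(\log n)$ qubits.

## 3. Lower Bound for Zero-Sum Games by Planted Chains

Fix $\gamma$ and an integer $h$ with $2^{3-2h}<\gamma/2$. If Theorem 1.1 fails for every $c$, there is a sequence of counterexamples with

$$
n\to\infty,\qquad \varepsilon\to0,\qquad \varepsilon=n^{-o(1)},\qquad S=o(\varepsilon^{-2}\log^2n).
$$

Sections 3 and 4 and Appendices B and C work along such a sequence, with $n$ large. Let $\beta\in[5h^2\varepsilon,10h^2\varepsilon)$ be a power of $1/2$, and set

$$
k=\lceil4\varepsilon^{-2}\log n\rceil,\qquad N=\lfloor n/(hk)\rfloor,\qquad s=\lceil S/\log_2N\rceil .
$$

Then

$$
N=n^{1-o(1)},\qquad k,s=N^{o(1)},\qquad 2^S\le N^s,\qquad \beta^2s=o(\log N). \tag{1}
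$$

Let $q=2/\beta$, and fix a function $\sigma:\mathbb Z_q\to\{\pm1\}$ with mean $\beta$.

Take disjoint *layers* $K_1,\dots,K_{2h-1}$ of $k$ vertices each, with union $\mathcal K$. Vertices in consecutive layers are *neighbors*. Reserve one row of the matrix as the *flag row*. Give each vertex $v$ its own block $I_v$ of $N$ lines: columns if its layer is odd, and non-flag rows if its layer is even.

**Definition 3.1 (Planted chain).** Let $X\in\{\pm1\}^{n\times n}$ be uniform. Each vertex $v$ has an independent uniform *secret* $\omega_v$. It consists of a line $r_v\in I_v$ and a share $z_{v,w}\in\mathbb Z_q$ for each neighbor $w$. For $U\subseteq\mathcal K$, obtain $\mathbf A^U$ from $X$ as follows.

1. Set the flag row to $(h-1)\beta$ in the columns $r_v$ with $v\in U\cap K_1$, and to $-\beta$ elsewhere.
2. For even $i$, $w\in U\cap K_i$ and $v\in U\cap K_{i\pm1}$, set the entry $(r_w,r_v)$ to $\pm\sigma(z_{v,w}+z_{w,v})$, with the same choice of sign.

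The matrix $\mathbf A^U$ depends only on $X$ and $\omega_U=(\omega_v)_{v\in U}$. Write $\mathbf A^+=\mathbf A^{\mathcal K}$ and $\mathbf A^-=\mathbf A^{\mathcal K\setminus K_{2h-1}}$.

**Lemma 3.2.** *With probability at least $1-2/n$, we have $\operatorname{val}(\mathbf A^+)\ge-\varepsilon$ and $\operatorname{val}(\mathbf A^-)\le-4\varepsilon$.*

**Theorem 3.3.** *Assume (1). For an algorithm with coherent memory $S$ and at most $n^{1-\gamma}$ queries, the total variation distance between its outputs on $\mathbf A^+$ and $\mathbf A^-$ has expectation $o(1)$ over $(X,\omega_{\mathcal K})$.*

Both proofs are in Appendix B.

*Proof of Theorem 1.1.* On the event of Lemma 3.2, a correct estimate of the value is at least $-2\varepsilon$ on $\mathbf A^+$ and at most $-3\varepsilon$ on $\mathbf A^-$. An algorithm that estimates the value therefore contradicts Theorem 3.3.

Now suppose the algorithm outputs an equilibrium $(x,y)$, and let $m(y)=\sum_{v\in K_{2h-1}}y_{r_v}$. Let $x^*$ be an optimal row strategy for $\mathbf A^-$. On the same event, a correct output for $\mathbf A^+$ satisfies

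$$
(x^*)^\intercal\mathbf A^+y\ge-2\varepsilon,\qquad (x^*)^\intercal\mathbf A^-y\le-4\varepsilon .
$$

The matrices differ only in the columns counted by $m(y)$, and by at most $2$ per entry. Hence $m(y)\ge\varepsilon$ with probability at least $2/3-o(1)$ on $\mathbf A^+$.

On $\mathbf A^-$, the output is independent of the last layer's secrets, so $\mathbb E\,m(y)\le1/N$. There, $m(y)\ge\varepsilon$ has probability at most $1/(\varepsilon N)=o(1)$. This again contradicts Theorem 3.3. ∎

## 4. Sensitivity of Small-Memory Quantum Routines

We begin with uniform resampling. A function of $\xi=(\xi_1,\dots,\xi_N)$ has *degree at most $L$* if it is a sum of functions that each depend on at most $L$ coordinates. Write $\xi^{a\leftarrow\zeta}$ for $\xi$ with coordinate $a$ replaced by $\zeta$.

**Lemma 4.1 (Linear sensitivity).** *Let $\xi_1,\dots,\xi_N,\zeta$ be independent and uniform on a finite set. Let $F(\xi)$ be a contraction-valued function of degree at most $L$, and put*

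$$
\Gamma(\xi)=\sum_{a=1}^N\mathbb E_\zeta\big(F(\xi^{a\leftarrow\zeta})-F(\xi)\big)^\dagger\big(F(\xi^{a\leftarrow\zeta})-F(\xi)\big).
$$

*If $\Gamma(\xi)$ always has rank at most $R$, then $\mathbb E\|\Gamma\|^p\le R\,(10pL)^p$ for every even $p\ge2$.*

Next consider operators $F^U$ that depend on $\omega_U$ and on independent background randomness such as $X$. The main example is $V^U=V(\mathbf A^U)$. For disjoint sets $B,U$, define

$$
\partial_BF^U=\sum_{B'\subseteq B}(-1)^{|B\setminus B'|}F^{U\cup B'},
\qquad
\nu_{B,U}(F)=\big\|\mathbb E_{\omega_B}(\partial_BF^U)^\dagger\partial_BF^U\big\|^{1/2}.
$$

Let $\bar\nu_{B,U}(F)=\max\{\nu_{B,U}(F),\nu_{B,U}(F^\dagger)\}$. These quantities are functions of $\omega_U$ and the background, and they are unchanged when $F$ is tensored with an identity. Equivalently,

$$
\nu_{B,U}(F)^2=\max_{\|\psi\|=1}\mathbb E_{\omega_B}\|\partial_BF^U\psi\|^2,
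$$

so the initial state may depend on everything except $\omega_B$.

A family of events holds *with overwhelming probability* (w.o.p.) if, for every constant $C$ and all large $n$, each member fails with probability at most $N^{-Cs}$. How large $n$ must be may not depend on the member. Union bounds over $N^{O(s)}$ members preserve this property.

**Definition 4.2 (Hidden layers).** For $0\le\lambda<1$, the statement $\mathsf H(j,\lambda)$ asserts that there is a constant $\alpha\in(0,1]$ such that, for every constant $C$,

$$
\bar\nu_{B,U}(V)\le N^{-\alpha|B|}\quad\text{w.o.p.}
$$

The family ranges over all $S$-qubit routines $V$ of length at most $N^\lambda$ and all disjoint $B,U\subseteq\mathcal K$ with $B\subseteq\bigcup_{i\ge j}K_i$ and $1\le|B|\le Cs$.

**Proposition 4.3 (One more line).** *Assume (1) and $\mathsf H(j,\lambda)$, and fix $\theta>0$. For $S$-qubit routines $V$ of length $L\le N^\lambda$, vertices $v\in\bigcup_{i>j}K_i$ and sets $U\not\ni v$,*

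$$
\bar\nu_{\{v\},U}(V)^2\le N^\theta\,L/N\quad\text{w.o.p.}
$$

**Proposition 4.4 (One more layer).** *Assume (1). Then $\mathsf H(1,0)$ holds, and $\mathsf H(j,\lambda)$ implies $\mathsf H(j+1,\lambda')$ whenever $\lambda\le\lambda'<(1+\lambda)/2$.*

Lemma 4.1 and both propositions are proved in Appendix C. They give the bound needed for Theorem 3.3.

**Theorem 4.5.** *Assume (1). For $S$-qubit routines $V$ of length $L\le N^{1-\gamma/2}$, vertices $v\in K_{2h-1}$ and sets $U\not\ni v$, we have $\nu_{\{v\},U}(V)^2\le N^{\gamma/4}L/N$ w.o.p.*

*Proof.* The statement $\mathsf H(j,\lambda)$ only weakens as $\lambda$ decreases. Proposition 4.4 therefore gives it for all $j\ge2$ and $\lambda<1-2^{1-j}$. By the choice of $h$, this includes $\mathsf H(2h-2,1-\gamma/2)$. Apply Proposition 4.3 with $\theta=\gamma/4$. ∎

*Remark 4.6.* The condition $\beta^2s=o(\log N)$, which sets the threshold, is used only in the likelihood-ratio estimate (4). It says that $O(s)$ entries are too few to make a planted line stand out by a polynomial factor.

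## 5. Discussion

For square games with bounded payoffs, in the stated range of $\varepsilon$, a polynomial quantum speedup appears at coherent memory of order $\varepsilon^{-2}\log^2n$. Neither a quantum encoding of the history nor a large classical side memory lowers this order.

Several questions remain. How does the query exponent fall from $1$ to $1/2$ as the constant in front of $\varepsilon^{-2}\log^2n$ grows? What happens for very unbalanced games, or for $\varepsilon$ near $n^{-1/2}$? If classical memory is also restricted, do planted chains require more than linearly many queries?

## A. Revisit of Multiplicative Weights

*Proof of Proposition 1.2.* Let $\rho=\varepsilon/2$ and $\tau=\lceil4\varepsilon^{-2}\log(10n^2)\rceil$. Keep lists of past rows and columns, with count vectors $x$ and $y$. In each of $\tau$ rounds, independently draw a row $i$ and a column $j$ with probabilities proportional to $e^{-\rho(\mathbf Ay)_i}$ and $e^{\rho(\mathbf A^\intercal x)_j}$. Append them to the lists.

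Let $\Phi$ be the product of the two normalizing sums, so that initially $\Phi=n^2$. In conditional expectation, a round multiplies $\Phi$ by $(\mathbb E e^{-\rho A_{i,j}})(\mathbb Ee^{\rho A_{i,j}})$. This is at most $e^{\rho^2}$ by Hoeffding's lemma. With probability at least $0.9$, therefore,

$$
\rho\tau\operatorname{gap}(x/\tau,y/\tau)\le\log\Phi\le\log(10n^2)+\rho^2\tau,
$$

and the gap is at most $\varepsilon$. The payoff of this pair estimates the value within $\varepsilon$ and costs $\tau^2$ queries.

The lists occupy $O(\tau\log n)$ bits. A weight is computed coherently with $O(\tau)$ queries and $O(\log n)$ further qubits. Finding the largest weight takes $O(\sqrt n)$ evaluations [DH96]. Rejection sampling from the uniform distribution then accepts with probability at least $1/n$, so amplitude amplification [BHMT02] gives a sample in $O(\sqrt n)$ evaluations. Repeating each subroutine $O(\log\tau)$ times makes their total failure probability at most $0.1$. The query count is $O(\tau^2\sqrt n\log\tau)$. ∎

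**Proposition A.1.** *With exact Gibbs samples and a constant learning rate $\rho\in(0,\sqrt3/6)$, Algorithm 1 of [GJLW23] has expected total regret $O(\log n)$ on every $\mathbf A\in[-1,1]^{n\times n}$, $n\ge2$.*

*Proof.* In round $t$ the players use the empirical distributions $\zeta_t,\eta_t$ of $T$ samples from $u_t,v_t$. Here $u_t$ and $v_t$ follow optimistic multiplicative weights with losses $\mathbf A\eta_t$ and $-\mathbf A^\intercal\zeta_t$. For losses $\ell_t$ with $\ell_0=0$, Proposition 7 of [SALS15] gives, for all $u\in\Delta_n$,

$$
\sum_t\langle u_t-u,\ell_t\rangle\le\frac{\log n}\rho+\rho\sum_{t\ge1}\|\ell_t-\ell_{t-1}\|_\infty^2-\frac1{4\rho}\sum_{t\ge2}\|u_t-u_{t-1}\|_1^2 .
$$

Put $e_t=\|\mathbf A(\eta_t-v_t)\|_\infty$ and $f_t=\|\mathbf A^\intercal(\zeta_t-u_t)\|_\infty$. Hoeffding's inequality and a union bound give $\mathbb E(e_t^2+f_t^2)=O(\log n/T)$. For $t\ge2$,

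$$
\|\mathbf A(\eta_t-\eta_{t-1})\|_\infty^2\le3\big(e_t^2+e_{t-1}^2+\|v_t-v_{t-1}\|_1^2\big),
$$

and similarly for the other player. Add the two regret inequalities and use $3\rho\le1/(4\rho)$. The total regret is then at most

$$
\frac{2\log n}\rho+2\rho+6\rho\sum_t(e_t^2+f_t^2)+\sum_t\big(\zeta_t^\intercal\mathbf Av_t-u_t^\intercal\mathbf A\eta_t\big).
$$

The last sum has mean zero. ∎

## B. Values and Indistinguishability of the Planted Games

### B.1. Proof of Lemma 3.2

Condition on all the lines $r_v$. In either game, the entries outside the flag row are now independent signs.

In $\mathbf A^+$, let $y$ be uniform on the $hk$ planted columns. The flag row pays exactly $0$ against $y$. Every other row has expected payoff $0$, because the two biases of a planted row cancel. By Hoeffding's inequality, a given row pays less than $-\varepsilon$ with probability at most $e^{-k\varepsilon^2/2}\le n^{-2}$.

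In $\mathbf A^-$, put $Z=1+h(h-1)\le h^2$. Let $x$ have weight $1/Z$ on the flag row and $h/(kZ)$ on each of the $(h-1)k$ planted rows. The expected payoff of a column against $x$ is:

- $((h-1)\beta-h\beta)/Z$ for a planted column of $K_1$;
- $(-\beta+h\beta-h\beta)/Z$ for a planted column of $K_3,\dots,K_{2h-3}$;
- $-\beta/Z$ for any other column.

All three equal $-\beta/Z\le-5\varepsilon$. The squared weights of the planted rows sum to at most $1/k$. So a given column pays more than $-4\varepsilon$ with probability at most $n^{-2}$. A union bound over the $2n$ lines completes the proof. ∎

### B.2. Proof of Theorem 3.3

Add the vertices of $K_{2h-1}$ one at a time, and consider the step from $U$ to $U\cup\{v\}$. Note that $n^{1-\gamma}\le N^{1-\gamma/2}$. The library has at most $N^s$ routines. With probability at least $1-1/N$ over $(X,\omega_U)$, the bound of Theorem 4.5 therefore holds for all those of length at most $n^{1-\gamma}$.

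Fix such $(X,\omega_U)$ and the host's coins. Let $P$ and $P_\omega$ be the laws of the transcript on $\mathbf A^U$ and on $\mathbf A^{U\cup\{v\}}$ with $\omega_v=\omega$. We use a form of the subadditivity of squared Hellinger distance (cf. [Jay09]), which we prove directly.

Each history determines the next routine $V$ and its initial state $\psi$. Let $\pi,\pi_\omega$ be the laws of this call's output on the two matrices. Then

$$
\delta:=1-\sum_o\sqrt{\pi(o)\pi_\omega(o)}\le1-\big|\langle V^U\psi,V^{U\cup\{v\}}\psi\rangle\big|\le\tfrac12\|\partial_{\{v\}}V^U\psi\|^2 .
$$

Let $Y$ be the sum of these numbers along a transcript. For each fixed transcript, $\mathbb E_\omega Y\le\Delta:=N^{-\gamma/4}$. Since $P$ does not depend on $\omega$, we get $\mathbb E_\omega P(Y>\tau)\le\Delta/\tau$ for $\tau\in(0,1)$.

Let $P'$ follow $P_\omega$ until the first call that would push the running sum above $\tau$. From that call on, let it follow the transition rule of $P$. At a history before the switch with running sum $t$, the laws of the remaining transcript under $P$ and $P'$ have affinity $\sum\sqrt{PP'}\ge1-(\tau-t)$. This follows by backward induction from $(1-a)(1-b)\ge1-a-b$. Hence $d_{\rm TV}(P,P')\le\sqrt{2\tau}$.

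Coupling $P'$ and $P_\omega$ until the switch gives

$$
d_{\rm TV}(P',P_\omega)\le P'(Y>\tau)\le P(Y>\tau)+\sqrt{2\tau}.
$$

With $\tau=\Delta^{2/3}$ we obtain $\mathbb E_\omega d_{\rm TV}(P,P_\omega)\le4\Delta^{1/3}$. Over the $k$ steps, the expected distance is at most $k(4N^{-\gamma/12}+1/N)=o(1)$. ∎

## C. Details and Proofs of the Sensitivity Bound

### C.1. Useful Lemmas

The first observation is Markov's inequality.

**Observation C.1.** *Suppose an event holds w.o.p., and let $C$ be a constant. Then, w.o.p. over the variables other than $\omega_B$, its conditional failure probability over $\omega_B$ is at most $N^{-Cs}$.*

The next lemma is proved in Appendix C.3.

**Lemma C.2 (Product rule).** *Let $F^U=F_M^U\cdots F_1^U$ be a product of $M\le N$ contractions. Let $B,U$ be disjoint with $1\le b=|B|=O(s)$, and let $\eta\ge1/N$. Suppose that*

$$
\nu_{B',U\cup B''}(F_m)\le\eta^{|B'|}/M\quad\text{w.o.p.}
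$$

*for all $m$ and all disjoint $B',B''\subseteq B$ with $B'\ne\emptyset$. Then $\nu_{B,U}(F)\le2(b\eta)^b$ w.o.p.*

### C.2. Main Proof

*Proof of Proposition 4.3.* Let $\alpha$ come from $\mathsf H(j,\lambda)$, and fix a constant $C>0$. Choose an even integer $p=O(s)$ and an integer $d=O(s)$ with

$$
\theta p/2\ge(C+7)s,\qquad \alpha d\ge p+2s. \tag{2}
$$

Let $J$ be the set of neighbors of $v$ in $U$, and let $U_0=U\setminus J$. Then $|J|\le2k$, and $J$ lies in layers of index at least $j$. For $W\subseteq J$, put

$$
D^W=V^{U_0\cup W\cup\{v\}}-V^{U_0\cup W}.
$$

We treat two cases together: $G^W=\mathbb E_{\omega_v}(D^W)^\dagger D^W$ and $G^W=\mathbb E_{\omega_v}D^W(D^W)^\dagger$. In each we must bound $\|G^J\|$. Set $g^W=\operatorname{tr}\big[(G^W)^p\big]$, so that $\|G^J\|^p\le g^J$.

**Step 1: few neighbors.** We claim that

$$
\mathbb E\,g^W\le N^{6s}\big(N^{\theta/2}L/N\big)^p\qquad\text{if }|W|<d. \tag{3}
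$$

Fix $\omega_{U_0\cup W}$. For $a\in I_v$, let $\xi_a\in\{\pm1\}^W$ list the entries of $X$ where line $a$ crosses the lines $r_w$, $w\in W$. Fix all other entries of $X$. The $\xi_a$ are independent and uniform, and none of their entries is overwritten in $\mathbf A^{U_0\cup W}$. A query has degree at most one in $\xi$. Hence $V^{U_0\cup W}$ and its adjoint have degree at most $L$. Let $F(\xi)$ be the former in the first case and the latter in the second, and define $\Gamma$ as in Lemma 4.1.

Since $v\notin K_1$, adding $v$ only replaces $\xi_{r_v}$ by a vector $\zeta$. The shares of $v$ make the coordinates of $\zeta$ independent of each other and of $r_v$, with means $\pm\beta$. Let $\mu$ be the law of $\zeta$, and let $\Lambda(\zeta)=\prod_w(1\pm\beta\zeta_w)$ be its density relative to the uniform law. For $t=8/\theta$, the inequality $1+x\le e^x$ and (1) give

$$
\mathbb E_\mu\Lambda^t=\mathbb E_{\rm unif}\Lambda^{t+1}\le\exp\big((t+1)^2\beta^2d/2\big)=N^{o(1)}. \tag{4}
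$$

Thus $\mu(\Lambda>N^{\theta/4})\le N^{-2+o(1)}\le1/N$. Split the average defining $G^W$ according to this event. Its terms are positive semidefinite with norm at most $4$, so

$$
\|G^W\|\le\big(N^{\theta/4}\|\Gamma\|+4\big)/N .
$$

Both $G^W$ and $\Gamma$ are sums of $N2^{|W|}$ operators of rank at most $2^S$. Their ranks are therefore at most $N^{3s}$. Lemma 4.1 and Minkowski's inequality give

$$
\mathbb E\|G^W\|^p\le N^{3s}\big(14pN^{\theta/4}L/N\big)^p .
$$

Since $g^W\le N^{3s}\|G^W\|^p$ and $p=N^{o(1)}$, this proves (3).

**Step 2: high-order differences.** We claim that, for disjoint $B,W\subseteq J$ with $|B|=d$,

$$
\mathbb E\,|\partial_Bg^W|\le N^{s-\alpha d+o(s)}. \tag{5}
$$

Take $p$ independent copies of $\omega_v$, and let $D_1,\dots,D_p$ be the corresponding versions of $D^W$. By cyclicity of the trace, $g^W$ is the expectation over these copies of

$$
\operatorname{tr}(D_1^\dagger D_1\cdots D_p^\dagger D_p)
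\qquad\text{or}\qquad
\operatorname{tr}(D_1^\dagger D_2\,D_2^\dagger D_3\cdots D_p^\dagger D_1).
$$

Both traces are over $\mathcal H$, which has dimension $2^S$.

Expanding the differences gives $4^p$ signed traces of products $F^W$ with $2p$ factors. Each factor is $V^{U_0\cup W}$, a version of $V^{U_0\cup W\cup\{v\}}$, or an adjoint of one of these. Regard $X$, $\omega_{U_0}$ and the copies as background. By $\mathsf H(j,\lambda)$, Lemma C.2 applies with $M=2p$ and $\eta=2pN^{-\alpha}$. Hence

$$
\nu_{B,W}(F)\le2(2pdN^{-\alpha})^d\quad\text{w.o.p.}
$$

Also $\nu_{B,W}(F)\le2^d$ always, so $\mathbb E\,\nu_{B,W}(F)\le N^{-\alpha d+o(s)}$. Summing over a fixed orthonormal basis of $\mathcal H$ gives

$$
\mathbb E_{\omega_B}|\operatorname{tr}\partial_BF^W|\le2^S\nu_{B,W}(F).
$$

Since $4^p2^S\le N^{s+o(s)}$, this proves (5).

**Step 3: all neighbors.** Order $J$, and let $J_B$ be the set of elements after the last element of $B$. Inclusion-exclusion gives $g^J=\sum_{B\subseteq J}\partial_Bg^\emptyset$. Grouping the sets of size at least $d$ by their first $d$ elements gives

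$$
g^J=\sum_{|B|<d}\partial_Bg^\emptyset+\sum_{|B|=d}\partial_Bg^{J_B}.
$$

The first sum expands into at most $(4k)^d=N^{o(s)}$ terms $\pm g^W$ with $|W|<d$. The second has at most $(2k)^d=N^{o(s)}$ terms, so its expected absolute value is at most $N^{-p}$ by (2) and (5). Together with (3), this yields

$$
\mathbb E\,g^J\le N^{7s}\big(N^{\theta/2}L/N\big)^p .
$$

Markov's inequality and (2) now give

$$
\Pr\big[\|G^J\|>N^\theta L/N\big]\le N^{7s-\theta p/2}\le N^{-Cs}.
$$

All estimates are uniform in $V$, $v$ and $U$, and $C$ was arbitrary. ∎

*Proof of Proposition 4.4.* For a single query, $\partial_B\mathcal O^U$ is block diagonal in the queried position $(i,j)$. A block has norm at most $2^{|B|}$. It vanishes unless $(i,j)$ lies on the line $r_v$ for every $v\in B$, which has probability at most $N^{-|B|}$. Hence

$$
\bar\nu_{B,U}(\mathcal O)\le(2/\sqrt N)^{|B|}.
$$

Multiplying by fixed contractions does not increase $\bar\nu$. So $\mathsf H(1,0)$ holds with $\alpha=1/3$.

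Now assume $\mathsf H(j,\lambda)$ with constant $\alpha$, and put $\kappa=\frac13\big(\frac{1+\lambda}2-\lambda'\big)\in(0,1)$. Split a routine $V$ of length at most $N^{\lambda'}$ into routines $V_1,\dots,V_M$ of length at most $N^\lambda$, with $M\le\min\{N,3N^{\lambda'-\lambda}\}$. Each acts as the identity on earlier environments.

Proposition 4.3 with $\theta=2\kappa$ shows that, for $v$ in a layer of index greater than $j$ and any $U'\not\ni v$,

$$
\bar\nu_{\{v\},U'}(V_m)\le a:=N^{\kappa+(\lambda-1)/2}\quad\text{w.o.p.}
$$

Note that $Ma\le3N^{-2\kappa}$. Let $B'$ be a set of $i$ vertices in these layers, disjoint from $U'$, with $1\le i=O(s)$. We claim that

$$
M\,\bar\nu_{B',U'}(V_m)\le N^{-\kappa\alpha i/2}\quad\text{w.o.p.} \tag{6}
$$

If $i>2/\alpha$, then $\mathsf H(j,\lambda)$ bounds the left side by $N^{1-\alpha i}\le N^{-\alpha i/2}$, which suffices.

If $i\le2/\alpha$, pick $v\in B'$. For $F=V_m$ or $F=V_m^\dagger$, the triangle inequality gives

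$$
\nu_{B',U'}(F)\le\sum_{W\subseteq B'\setminus\{v\}}\big(\mathbb E_{\omega_W}\nu_{\{v\},U'\cup W}(F)^2\big)^{1/2}.
$$

By Observation C.1, each expectation is at most $a^2+4N^{-2}\le4a^2$ w.o.p. The left side of (6) is then at most $2^iMa\le N^{-\kappa}$, because $i$ is bounded by a constant. Since $\alpha i/2\le1$, this proves (6).

Finally, apply Lemma C.2 to $V$ and to $V^\dagger$ with $\eta=N^{-\kappa\alpha/2}$. For $b=|B|=O(s)$ it gives

$$
\bar\nu_{B,U}(V)\le2(b\eta)^b\le N^{-\kappa\alpha b/4}\quad\text{w.o.p.}
$$

This is $\mathsf H(j+1,\lambda')$. ∎

### C.3. Technical Lemmas

*Proof of Lemma 4.1.* Let $\phi$ be a matrix-valued function of degree at most $D$. A prime denotes evaluation at $\xi^{a\leftarrow\zeta}$. The orthogonal (Efron–Stein) decomposition $\phi=\sum_{|I|\le D}\phi_I$ gives

$$
\sum_a\mathbb E\|\phi'-\phi\|_F^2=2\sum_I|I|\,\mathbb E\|\phi_I\|_F^2\le2D\,\mathbb E\|\phi\|_F^2 . \tag{7}
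$$

The function $\Gamma$ has degree at most $2L$. So $\phi=\Gamma^{p/2}$ has degree at most $pL$, and $F\phi$ has degree at most $(p+1)L$. Write

$$
(F'-F)\phi=(F'\phi'-F\phi)-F'(\phi'-\phi).
$$

Since $F$ is a contraction, applying (7) to $F\phi$ and to $\phi$ yields

$$
\mathbb E\operatorname{tr}\Gamma^{p+1}=\sum_a\mathbb E\|(F'-F)\phi\|_F^2\le\big(4(p+1)L+4pL\big)\,\mathbb E\operatorname{tr}\Gamma^p\le10pL\,\mathbb E\operatorname{tr}\Gamma^p .
$$

Let $Z$ be chosen uniformly among the $R$ largest eigenvalues of $\Gamma(\xi)$, padded with zeros if necessary. By Jensen's inequality,

$$
(\mathbb EZ^p)^{1+1/p}\le\mathbb EZ^{p+1}\le10pL\,\mathbb EZ^p .
$$

Thus $\mathbb EZ^p\le(10pL)^p$. The lemma follows from $\mathbb E\|\Gamma\|^p\le R\,\mathbb EZ^p$. ∎

*Proof of Lemma C.2.* Telescoping the product once for each element of $B$ gives

$$
\partial_BF^U=\sum_{B_1\sqcup\dots\sqcup B_M=B}\big(\partial_{B_M}F_M^{U_M}\big)\cdots\big(\partial_{B_1}F_1^{U_1}\big),
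\qquad U_m=U\cup B_1\cup\dots\cup B_{m-1}, \tag{8}
$$

where parts may be empty. Let $\mathcal G$ be the event that all the assumed bounds hold. There are at most $3^bM=N^{O(s)}$ of them, so $\mathcal G$ holds w.o.p. By Observation C.1, w.o.p. over the background and $\omega_U$,

$$
\Pr_{\omega_B}[\text{not }\mathcal G]\le(2N)^{-2b}.
$$

Fix such values and a unit vector $\psi$. We bound the $L^2(\omega_B)$ norm of $\partial_BF^U\psi$. The complement of $\mathcal G$ contributes at most $2^b(2N)^{-b}\le\eta^b$.

On $\mathcal G$, consider one term of (8). For nonempty $B_m$, let $\chi_m$ be the indicator of $\nu_{B_m,U_m}(F_m)\le\eta^{|B_m|}/M$. Bound the indicator of $\mathcal G$ by the product of the $\chi_m$. Now integrate out $\omega_{B_M},\dots,\omega_{B_1}$, in that order. When $\omega_{B_m}$ is integrated, neither the remaining indicators nor the vector on which the $m$-th factor acts depends on it. That factor therefore multiplies the norm by at most $\eta^{|B_m|}/M$ if $B_m\ne\emptyset$, and by at most $1$ otherwise.

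A term with $r$ nonempty parts thus contributes at most $\eta^bM^{-r}$. Each unordered partition of $B$ into $r$ parts occurs at most $M^r$ times in (8), and $B$ has at most $b^b$ partitions. The total is at most $(b\eta)^b+\eta^b\le2(b\eta)^b$, uniformly in $\psi$. ∎
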